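\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmu}{\mathcal{L}_\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\mre}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{Primal-dual gradient flow dynamics based on the proximal augmented Lagrangian without strong convexity: A rank dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the primal-dual gradient flow dynamics that the proximal augmented Lagrangian assigns to the minimization of $f(x)+g(Tx)$, where $f$ is convex with a Lipschitz continuous gradient and $g$ is proper, lower semi-continuous, and convex. These dynamics are known to be exponentially stable when $f$ is strongly convex and $T$ has full row rank. We ask what the rank condition accomplishes on its own, and we show that it makes the dynamics behave like the subgradient flow of the objective function. For every value of the augmented Lagrangian parameter, the KKT residual and the objective error decay as $o(1/t)$ without averaging; their worst-case values from unit distance are asymptotic to $1/t$ and $1/(4t)$; and every trajectory has finite length. No error bound or {\L}ojasiewicz inequality is assumed. The rank condition is also necessary. For every nonzero $T$ with linearly dependent rows, there are trajectories of infinite length, and the optimal guarantee on the residual is $o(1/\sqrt{t})$.
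\end{abstract}

\section{Introduction}

Primal-dual gradient flow dynamics solve a constrained optimization problem by descending a Lagrangian in the primal variable and ascending it in the dual variable. They go back to Arrow, Hurwicz, and Uzawa~\cite{ahu58} and they serve as models and as controllers in network optimization~\cite{feipag10} and in online feedback optimization~\cite{col20}. In spite of their name, they need not resemble gradient flows. The subgradient flow of a convex function with a minimizer has speed $O(1/t)$~\cite{bre73} and, in finite dimensions, its trajectories have finite length~\cite{manpuc91,dan15}. Primal-dual trajectories, on the other hand, can circle around a saddle point.

The proximal augmented Lagrangian of~\cite{dhi19} yields primal-dual dynamics with a Lipschitz continuous right-hand side for the nonsmooth objective function $f(x)+g(Tx)$. In that reference, integral quadratic constraints were used to prove global exponential stability when $f$ is strongly convex and $T$ has full row rank. Under the same two hypotheses, quadratic Lyapunov functions were constructed in~\cite{quli19} for affine constraints and by Ding and Jovanovi\'c~\cite{dinjov19} for general $g$, and contractivity was established in~\cite{dav23}. The Lyapunov function of~\cite{dinjov19} separates the roles of the two hypotheses. It stays positive definite when the modulus of strong convexity is set to zero, and the damping that it reveals in the dual variable comes from $TT^T$. Exponential stability is lost in this limit, and it is natural to ask what the rank condition still provides.

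Less is known about merely convex problems. Asymptotic convergence of augmented primal-dual dynamics was shown in~\cite{hau20,oza24}; the exponential estimates in~\cite{oza24} rely on further structure, such as polyhedral regularizers. For a related flow, $O(1/t)$ rates hold along averaged trajectories~\cite{bot19}, and non-ergodic rates have been obtained by adding inertia~\cite{botngu21} or preconditioning~\cite{api25}. In discrete time, the residual of Douglas-Rachford splitting decays as $o(1/\sqrt{k})$, and an infinite-dimensional example shows that the exponent is optimal~\cite{davyin16}. The result closest to ours is due to Davis and Yin~\cite[Theorems~3.2 and~3.3]{davyin17}. They improved this rate to $o(1/k)$, for both the residual and the objective error, when $T=I$, the gradient of $f$ is $L_f$-Lipschitz continuous, and the step size is below approximately $1.25/L_f$. We are not aware of a corresponding rate for the dynamics of~\cite{dhi19}, or of a bound on the length of their trajectories for general convex data. Fast convergence of the objective value does not by itself provide such a bound, as was recently demonstrated for the Nesterov flow~\cite{ryu26}.

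Herein, we show that full row rank is exactly the condition under which the primal-dual dynamics inherit the guarantees of the subgradient flow. If it holds, then for every value of the augmented Lagrangian parameter the residual and the objective error are $o(1/t)$, the asymptotic worst-case constants are those of the subgradient flow, the primal variable tracks this flow uniformly in time, and all trajectories have finite length. If it fails for a nonzero matrix $T$, then there are trajectories of infinite length, and the general $o(1/\sqrt{t})$ estimate of the residual cannot be improved for that matrix.

Our main tool is obtained by evaluating a generalization of the quadratic form of~\cite{dinjov19} on the velocity, rather than on the state, and adding the result to the proximal augmented Lagrangian. The idea of correcting a saddle function by a quadratic form in its gradient is due to Brayton and Moser~\cite{bramos64}; related merit functions with squared increments appear in~\cite{davyin17} and, in combination with surjectivity, in~\cite{lipon15}. We use this function to show that the primal trajectory is self-contracted up to an error proportional to the residual. We then adapt the mean width argument of~\cite{manpuc91,dan15} so that it tolerates this error.

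Section~\ref{sec.pro} states the problem and recalls the dynamics. In Section~\ref{sec.main}, we construct the Lyapunov function and derive the convergence rates and the bound on the length. In Section~\ref{sec.nec}, we prove that the rank condition is necessary. Section~\ref{sec.con} contains concluding remarks, and the remaining proofs are collected in the appendix.

\section{Problem formulation and background}
\label{sec.pro}

Given $T\in\R^{m\times n}$, we are interested in the composite problem
\begin{equation}
\label{eq.opt}
\minimize_{x,\,z}\;\; f(x)+g(z)\qquad \text{subject to}\;\; Tx-z=0
\end{equation}
with variables $x\in\R^n$ and $z\in\R^m$. We write $J(x):=f(x)+g(Tx)$ and denote the optimal value by $J^\star$. All vector norms are Euclidean, and standard facts from convex analysis can be found in~\cite{baucom17}.

\begin{assumption}
\label{as.fg}
Both $f$ and $g$ are convex, $\nabla f$ is Lipschitz continuous with constant $L_f>0$, and $g$ is proper and lower semi-continuous.
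\end{assumption}

\begin{assumption}
\label{as.kkt}
There is a KKT point $w^\star=(x^\star,y^\star)$, i.e., $\nabla f(x^\star)+T^Ty^\star=0$ and $y^\star\in\partial g(Tx^\star)$.
\end{assumption}

\begin{assumption}
\label{as.T}
The rows of $T$ are linearly independent.
\end{assumption}

\subsection{Proximal augmented Lagrangian}

Fix $\mu>0$. The minimizer and the minimum value of $g(z)+\|z-v\|^2/(2\mu)$ over $z$ are the proximal operator $\prox_{\mu g}(v)$ and the Moreau envelope $M_{\mu g}(v)$. The proximal augmented Lagrangian~\cite{dhi19} is
\begin{equation}
\label{eq.pal}
\begin{aligned}
\Lmu(x;y)&:=\min_z\Big(f(x)+g(z)+\ip{y}{Tx-z}+\frac{1}{2\mu}\|Tx-z\|^2\Big)\\
&\phantom{:}=f(x)+M_{\mu g}(Tx+\mu y)-\frac{\mu}{2}\|y\|^2 .
\end{aligned}
\end{equation}
This function is convex in $x$ and concave in $y$, and its gradient is Lipschitz continuous. Its saddle points are the KKT points, they form a convex set, and the saddle value is $J^\star$. The choice $z=Tx$ in~\eqref{eq.pal} shows that $\Lmu(x;y)\le J(x)$.

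\subsection{Examples}

The lasso and $\ell_1$-regularized logistic regression have $T=I$, and their smooth terms are not strongly convex when there are more features than samples. Assumption~\ref{as.T} also holds for linearly independent equality or inequality constraints, and for one-dimensional total variation regularization, where $T$ is a difference matrix. It fails for total variation on a graph with a cycle, and when two regularizers are combined by stacking the identity on top of another matrix.

\subsection{Primal-dual gradient flow dynamics}

Let $w:=(x,y)$ and define
\[
z:=\prox_{\mu g}(Tx+\mu y),\qquad p:=\nabla M_{\mu g}(Tx+\mu y)=y+(Tx-z)/\mu .
\]
Then $z$ attains the minimum in~\eqref{eq.pal} and $p\in\partial g(z)$. The primal-dual gradient flow dynamics are
\begin{equation}
\label{eq.pd}
\begin{aligned}
\dot x&=-\nabla_x\Lmu(x;y)=-\nabla f(x)-T^Tp\\
\dot y&=\phantom{-}\nabla_y\Lmu(x;y)=\mu(p-y)=Tx-z .
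\end{aligned}
\end{equation}
Their equilibria are the KKT points. The speed
\[
r:=\|\dot w\|=\big(\|\nabla f(x)+T^Tp\|^2+\|Tx-z\|^2\big)^{1/2}
\]
measures the violation of the optimality conditions by $(x,z,p)$, and we call it the residual. The length of a trajectory is $\int_0^\infty r\,\mathrm{d}t$. Two elementary relations will be used repeatedly. The first is
\begin{equation}
\label{eq.Ldot}
\ddt\Lmu(x;y)=-\|\dot x\|^2+\|\dot y\|^2 .
\end{equation}
The second follows from convexity of $\Lmu(\cdot\,;y)$ and from $\Lmu(\xi;y)\le J(\xi)$:
\begin{equation}
\label{eq.cvx}
\ip{\dot x}{x-\xi}\le J(\xi)-\Lmu(x;y)\qquad\text{for all }\xi\in\R^n .
\end{equation}

For $m_f$-strongly convex $f$ and sufficiently large $\mu$, exponential stability of~\eqref{eq.pd} under Assumption~\ref{as.T} was certified in~\cite{dinjov19} by $(w-w^\star)^TP(w-w^\star)$, where $\alpha>0$ and
\begin{equation}
\label{eq.Pold}
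P=\alpha\begin{bmatrix} I& T^T/\mu\\ T/\mu&(1+m_f/\mu)I+TT^T/\mu^2\end{bmatrix}.
\end{equation}
The lower bound on $\mu$ required there grows without bound as $m_f\to0$. In what follows, we put the limiting matrix to a different use, which places no restriction on $\mu$.

\section{Gradient-like behavior via non-quadratic Lyapunov function}
\label{sec.main}

In this section, we first record what holds for an arbitrary matrix $T$. We then use Assumption~\ref{as.T} to construct a function that plays the same role for~\eqref{eq.pd} as the objective function plays for the subgradient flow.

\subsection{Quadratic constraints on the velocity}

Along a solution of~\eqref{eq.pd}, the signals $\nabla f(x)$, $z$, $p$, and $\dot w$ are locally Lipschitz continuous in time. Relations that involve their derivatives are understood to hold for almost every $t$. With $a:=\ddt\nabla f(x)$, the velocity obeys the linear equations
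\begin{equation}
\label{eq.vel}
\ddot x=-a-T^T\dot p,\qquad \ddot y=\mu(\dot p-\dot y)=T\dot x-\dot z .
\end{equation}
Cocoercivity of $\nabla f$ and monotonicity of $\partial g$, applied to difference quotients, give the pointwise quadratic constraints $\ip{a}{\dot x}\ge\|a\|^2/L_f$ and $\ip{\dot p}{\dot z}\ge0$. Since $T\dot x=\dot z+\ddot y$, we obtain
\begin{equation}
\label{eq.rdot}
\frac12\ddt r^2=-\ip{a}{\dot x}-\ip{\dot p}{\dot z}-\ip{\dot p-\dot y}{\ddot y}
\le-\frac{\|a\|^2}{L_f}-\frac{\|\ddot y\|^2}{\mu}.
\end{equation}
In particular, $r$ is nonincreasing, as in the Krasovskii-type analysis of~\cite{feipag10}. The next lemma is a continuous-time analog of the general estimate for splitting methods in~\cite{davyin16}.

\begin{lemma}
\label{lem.base}
Let Assumptions~\ref{as.fg} and~\ref{as.kkt} hold and let $w^\star$ be any KKT point. Then $\|w(t)-w^\star\|$ is nonincreasing, $w(t)$ converges to a KKT point, $r(t)=o(1/\sqrt t)$, and
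\begin{equation}
\label{eq.base}
r(t)^2\le\Big(\frac{2\mu}{t}+\frac1{t^2}\Big)\|w(0)-w^\star\|^2\qquad\text{for all }t>0 .
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app.base}.
\end{proof}

\subsection{Lyapunov-based analysis}

Under Assumption~\ref{as.T}, let $\sigma^2>0$ be the smallest eigenvalue of $TT^T$. The right inverse $T^\dagger:=T^T(TT^T)^{-1}$ has norm $1/\sigma$. We introduce the constants
\begin{equation}
\label{eq.tau}
\alpha:=\frac{\max(L_f,\mu)}{\sigma^2},\qquad \tau:=\alpha+\frac1\mu
\end{equation}
and the signals
\[
u:=T^\dagger\dot y,\qquad \hat x:=x-u .
\]
Since $T\hat x=z$, the pair $(\hat x,z)$ is feasible for~\eqref{eq.opt} and $J(\hat x)$ is finite, whereas $J(x)$ may be infinite. For $T=I$, we simply have $\hat x=z$. The inequalities $\mu/\sigma^2\le\alpha$ and $2/\sigma\le\mu/\sigma^2+1/\mu\le\tau$ imply
\begin{equation}
\label{eq.u}
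2|\ip{\dot x}{u}|\le\alpha\|\dot x\|^2+\frac1\mu\|\dot y\|^2,\qquad \|u\|\le\frac r\sigma\le\frac{\tau r}{2}.
\end{equation}

For $\theta\in(0,1/2]$, our Lyapunov function candidate is
\begin{equation}
\label{eq.V}
V_\theta:=\Lmu(x;y)+\dot w^TP_\theta\,\dot w,\qquad
P_\theta:=\begin{bmatrix}\frac{\alpha}{2\theta}I&T^\dagger\\[2pt] (T^\dagger)^T&\big(\frac{\alpha}{2\theta}+\frac1\mu\big)I\end{bmatrix}
\end{equation}
where $\dot w$ stands for the right-hand side of~\eqref{eq.pd}. We abbreviate $V:=V_{1/2}$; smaller values of $\theta$ are only needed for the sharp constants. If $TT^T=\sigma^2I$ and $\mu\ge L_f$, then $P_{1/2}$ is precisely the matrix~\eqref{eq.Pold} with $m_f=0$.

\begin{lemma}
\label{lem.V}
Let Assumptions~\ref{as.fg}--\ref{as.T} hold and let $\theta\in(0,1/2]$. Along the solutions of~\eqref{eq.pd},
\begin{gather}
\dot V_\theta\le-(1-\theta)\,r^2 \label{eq.Vdot}\\
J(\hat x)+\frac\alpha2\,r^2\;\le\; V_\theta\;\le\;\Lmu(x;y)+\frac\tau\theta\,r^2 . \label{eq.sand}
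\end{gather}
\end{lemma}
\begin{proof}
We have $V_\theta=\Lmu+2\ip{\dot x}{u}+\|\dot y\|^2/\mu+\alpha r^2/(2\theta)$. From~\eqref{eq.vel} and $Tu=\dot y$,
\[
\ip{\ddot x}{u}=-\ip au-\ip{\dot p}{\dot y}=-\ip au-\|\dot y\|^2-\frac1\mu\ip{\ddot y}{\dot y}.
\]
Thus, the cross term reverses the sign of $\|\dot y\|^2$ in~\eqref{eq.Ldot}:
\[
\dot V_\theta=-r^2+2\big(\ip{\dot x}{\dot u}-\ip au\big)+\frac{\alpha}{2\theta}\ddt r^2 .
\]
Let $\chi:=(\|a\|^2+\|\ddot y\|^2)^{1/2}/\sigma$. The Cauchy-Schwarz inequality gives $\ip{\dot x}{\dot u}-\ip au\le r\chi$, and~\eqref{eq.rdot} gives $\frac\alpha2\ddt r^2\le-\chi^2$. Hence $\dot V_\theta\le-r^2+2r\chi-\chi^2/\theta\le-(1-\theta)r^2$.

By~\eqref{eq.u}, $V_\theta-\Lmu\le(\alpha+2/\mu+\alpha/(2\theta))\,r^2$, which is at most $\tau r^2/\theta$ because $\theta\le1/2$. For the lower bound, the descent lemma and the identity $-\ip{\nabla f(x)}{u}=\ip{\dot x}{u}+\ip{y}{\dot y}+\|\dot y\|^2/\mu$ yield
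\[
J(\hat x)\le f(x)+g(z)-\ip{\nabla f(x)}{u}+\frac{L_f}2\|u\|^2
\le\Lmu+\ip{\dot x}{u}+\frac{1}{2\mu}\|\dot y\|^2+\frac\alpha2\|\dot y\|^2 .
\]
Using $\theta\le1/2$ and then~\eqref{eq.u}, we conclude that
\[
V_\theta-J(\hat x)\ge\ip{\dot x}{u}+\frac1{2\mu}\|\dot y\|^2-\frac\alpha2\|\dot y\|^2+\alpha r^2\ge\frac\alpha2r^2 .\qedhere
\]
\end{proof}

The usual Lyapunov argument compares the trajectory with a KKT point. Lemma~\ref{lem.V} allows us to compare its primal part with any point of finite objective value. We write $(\cdot)_+:=\max(\cdot,0)$.

\begin{lemma}
\label{lem.key}
Let Assumptions~\ref{as.fg}--\ref{as.T} hold, let $\theta\in(0,1/2]$, and let $d:=\tau/(\theta(1-\theta))$. If $0\le s\le t$ and $J(\xi)<\infty$, then
\begin{multline}
\label{eq.key}
\|x(t)-\xi\|^2+2(t-s)\big(V_\theta(t)-J(\xi)\big)+(1-\theta)(t-s-d)_+^2\,r(t)^2\\
\le\|x(s)-\xi\|^2+(1-\theta)\,d^2r(s)^2 .
\end{multline}
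\end{lemma}
\begin{proof}
For $\eta\in[s,t]$, inequalities~\eqref{eq.cvx}, \eqref{eq.sand}, and~\eqref{eq.Vdot} give
\[
\frac12\frac{\mathrm d}{\mathrm d\eta}\|x(\eta)-\xi\|^2
\le J(\xi)-V_\theta(\eta)+\frac\tau\theta r(\eta)^2
\le J(\xi)-V_\theta(t)-(1-\theta)\Big(\int_\eta^tr^2-d\,r(\eta)^2\Big).
\]
The integral over $[s,t]$ of the expression in the last parentheses equals $\int_s^t(\eta-s-d)\,r(\eta)^2\,\mathrm d\eta$. We use $r(\eta)\le r(s)$ where the weight is negative and $r(\eta)\ge r(t)$ where it is positive. This bounds the integral from below by $\frac12(t-s-d)_+^2r(t)^2-\frac12d^2r(s)^2$, and~\eqref{eq.key} follows.
\end{proof}

\subsection{Convergence rates}

The choice $\xi=x^\star$ in Lemma~\ref{lem.key} provides dimension-free estimates.

\begin{theorem}
\label{thm.rate}
Let Assumptions~\ref{as.fg}--\ref{as.T} hold, let $\mu>0$, and let $D^2:=\|x(0)-x^\star\|^2+8\tau^2r(0)^2$. Then
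\begin{equation}
\label{eq.rate}
J(\hat x(t))-J^\star\le V(t)-J^\star\le\frac{D^2}{2t}\quad(t>0),\qquad\quad
r(t)\le\frac{\sqrt2\,D}{t-4\tau}\quad(t>4\tau).
\end{equation}
Moreover, $J(\hat x(t))-J^\star$, $V(t)-J^\star$, and $r(t)$ are $o(1/t)$.
\end{theorem}
\begin{proof}
Set $\theta=1/2$, so that $d=4\tau$. By~\eqref{eq.sand}, $V\ge J(\hat x)\ge J^\star$. Hence all terms on the left-hand side of~\eqref{eq.key} are nonnegative when $\xi$ minimizes $J$. Taking $s=0$ and $\xi=x^\star$ gives~\eqref{eq.rate}. If we take $s=t/2$ and $\xi=\lim_{t\to\infty}x(t)$ instead, the right-hand side of~\eqref{eq.key} tends to zero by Lemma~\ref{lem.base}, which proves the last claim.
\end{proof}

The leading constants can be determined exactly. For fixed $T$, $\mu$, and $L_f$, let $\mathcal R(t)$ be the supremum of $r(t)$ over all $f$ and $g$ that satisfy Assumptions~\ref{as.fg} and~\ref{as.kkt} and all $w(0)$ within unit distance of a KKT point. Under Assumption~\ref{as.T}, let $\mathcal E(t)$ be the corresponding supremum of $J(\hat x(t))-J^\star$.

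\begin{proposition}
\label{prop.sharp}
Let Assumption~\ref{as.T} hold. For all positive $\mu$ and $L_f$,
\[
\lim_{t\to\infty}t\,\mathcal R(t)=1,\qquad \lim_{t\to\infty}t\,\mathcal E(t)=\frac14 .
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app.sharp}.
\end{proof}

These limits do not depend on $T$, $\mu$, or $L_f$. They are the constants of the subgradient flow $\dot\xi\in-\partial J(\xi)$; cf.~\cite{bre73} and the tight bound for the proximal point method in~\cite{tay17}. The two flows are also close as curves. We recall from~\cite{bre73} that, whenever $J(\xi(s))<\infty$, the subgradient flow has a unique locally absolutely continuous solution on $[s,\infty)$, and that $\int_s^\infty\|\dot\xi\|^2\le J(\xi(s))-J^\star$.

\begin{proposition}
\label{prop.track}
Let Assumptions~\ref{as.fg}--\ref{as.T} hold, let $s>0$, and let $\dot\xi\in-\partial J(\xi)$ with $\xi(s)=\hat x(s)$. Then
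\[
\sup_{t\ge s}\|x(t)-\xi(t)\|^2\le12\,\tau\,(V(s)-J^\star)\le\frac{6\tau D^2}{s}.
\]
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app.track}.
\end{proof}

\subsection{Finite length of trajectories}

A residual of order $o(1/t)$ need not be integrable, and a geometric argument is required to bound the length. A curve is self-contracted if $\|x(t)-x(t')\|\le\|x(s)-x(t')\|$ for all $s\le t\le t'$. The length of such a curve is controlled by the decrease of the mean width of its remaining part~\cite{manpuc91,dan15}. Lemma~\ref{lem.key} provides this inequality only up to an error of order $\tau r(s)$. We therefore work on time intervals that are much longer than $\tau$. On each of them, either the residual is halved or the trajectory moves far enough for the error to be harmless.

\begin{theorem}
\label{thm.length}
Let Assumptions~\ref{as.fg}--\ref{as.T} hold and let $\mu>0$. There is a constant $C_n$ that depends only on $n$ such that every solution of~\eqref{eq.pd} satisfies
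\begin{equation}
\label{eq.length}
\int_0^\infty\|\dot w(t)\|\,\mathrm dt\le C_n\|w(0)-w^\star\|+64(n+1)\,\tau\,r(0).
\end{equation}
\end{theorem}
\begin{proof}
Let $s\le t\le t'$ and $\epsilon:=4\tau r(s)$. We apply~\eqref{eq.key} with $\theta=1/2$ and $\xi=\hat x(t')$. By Lemma~\ref{lem.V}, $J(\xi)\le V(t')\le V(t)$. Therefore, both $\|x(t)-\xi\|$ and $(t-s-4\tau)r(t)/\sqrt2$ are at most $\|x(s)-\xi\|+\sqrt8\,\tau r(s)$. Since $\|\xi-x(t')\|\le\tau r(s)/2$ by~\eqref{eq.u} and $\sqrt8+1<4$, we have
\begin{subequations}
\begin{align}
\|x(t)-x(t')\|&\le\|x(s)-x(t')\|+\epsilon \label{eq.sc}\\
(t-s-4\tau)\,r(t)/\sqrt2&\le\|x(s)-x(t')\|+\epsilon . \label{eq.far}
\end{align}
\end{subequations}

Divide $[0,\infty)$ into consecutive intervals $[s,s+N]$ with $N:=32(n+1)\tau$. The length traveled on such an interval is at most $Nr(s)$. If $r(s+N)\le r(s)/2$, then $Nr(s)\le2N(r(s)-r(s+N))$. As $r$ is nonincreasing, all intervals of this kind contribute at most $2Nr(0)$, which is the second term in~\eqref{eq.length}.

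Now consider an interval with $r(s+N)>r(s)/2$, so that $r(s)>0$, and let $b(t):=x(t)-x(s)$. Inequality~\eqref{eq.far} with $t=s+N$, together with $2\sqrt2<3$ and $n\ge1$, shows that
\begin{equation}
\label{eq.b}
\|b(t')\|\ge\Big(\frac{32n+28}{3}-4\Big)\tau r(s)\ge\frac{Nr(s)}4=2(n+1)\,\epsilon\qquad\text{for all }t'\ge s+N .
\end{equation}
Set $\gamma:=(2n+2)^{-1/2}$. For $s+N\le t\le t'$, we square~\eqref{eq.sc} and use~\eqref{eq.b} to get
\[
2\ip{b(t)}{b(t')}\ge\|b(t)\|^2-\epsilon^2-2\epsilon\|b(t')\|\ge-2\gamma^2\|b(t)\|\,\|b(t')\| .
\]
Thus, any two elements of $U:=\{b(t)/\|b(t)\|:t\ge s+N\}$ have inner product at least $-\gamma^2$. By Carath\'eodory's theorem, each point in the convex hull of $U$ is a convex combination of $n+1$ elements of $U$, with weights $\lambda_i$. Its squared norm is at least $\sum_i\lambda_i^2-\gamma^2\ge\gamma^2$. Let $\nu_0$ be the point of least norm in the closed convex hull of $U$ and let $\nu:=-\nu_0/\|\nu_0\|$. The inner product of $\nu$ with every element of $U$ is at most $-\|\nu_0\|\le-\gamma$. By~\eqref{eq.b}, every unit vector $\omega$ with $\|\omega-\nu\|\le\gamma/2$ then satisfies
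\begin{equation}
\label{eq.cap}
\ip{\omega}{x(t)-x(s)}\le-\gamma Nr(s)/8\qquad\text{for all }t\ge s+N .
\end{equation}

Let $c_n>0$ be the measure of this spherical cap under the uniform probability measure $\mathrm d\omega$ on the unit sphere of $\R^n$, and define
\[
W(s):=\int\sup_{t\ge s}\,\ip{\omega}{x(t)-x^\star}\,\mathrm d\omega .
\]
Linear functions have zero mean on the sphere, so $W\ge0$, and Lemma~\ref{lem.base} gives $W(0)\le\|w(0)-w^\star\|$. The integrand is nonincreasing in $s$ for every $\omega$, and~\eqref{eq.cap} quantifies its decrease on the cap:
\[
W(s)-W(s+N)\ge c_n\gamma Nr(s)/8 .
\]
Summation over the intervals of the second kind proves~\eqref{eq.length} with $C_n=8/(c_n\gamma)$.
\end{proof}

\section{Necessity of the rank condition}
\label{sec.nec}

We next fix an arbitrary nonzero matrix $T$ with linearly dependent rows, and we let $\sigma_1$ be its largest singular value. There are a unit vector $b\in\R^n$ and orthonormal vectors $c_1,c_2\in\R^m$ with $Tb=\sigma_1c_1$, $T^Tc_1=\sigma_1b$, and $T^Tc_2=0$. If $f=0$ and $g(z)$ depends only on $(c_1^Tz,c_2^Tz)$, the subspace $\mathrm{span}(b)\times\mathrm{span}(c_1,c_2)$ is invariant under~\eqref{eq.pd}. It is therefore enough to construct examples for
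\begin{equation}
\label{eq.red}
n=1,\qquad m=2,\qquad T=[\,\sigma_1\;\;0\,]^T,\qquad f=0 .
\end{equation}

For $0\le\beta<\min(\sigma_1,\mu)$, the unit vector $\nu_\beta:=(\beta/\sigma_1,\sqrt{1-\beta^2/\sigma_1^2})$ satisfies $T^T\nu_\beta=\beta$. Let $g$ be the indicator function of the line $\nu_\beta^Tz=0$, and let $\eta_1$ and $\eta_2$ be the coordinates of $y$ along $\nu_\beta$ and along this line. Then $p=(\beta x/\mu+\eta_1)\nu_\beta$ and~\eqref{eq.pd} becomes
\begin{equation}
\label{eq.lin}
\dot x=-\frac{\beta^2}{\mu}x-\beta\eta_1,\qquad\dot\eta_1=\beta x,\qquad\dot\eta_2=-\mu\eta_2 .
\end{equation}
The pair $q:=(x,\eta_1)$ is a lightly damped oscillator, with $\frac12\ddt\|q\|^2\ge-(\beta^2/\mu)\|q\|^2$ and $\|\dot q\|\ge\beta(1-\beta/\mu)\|q\|$. Consequently,
\begin{equation}
\label{eq.osc}
r(s+t)\ge\beta\,(1-\beta/\mu)\,\mre^{-\beta^2t/\mu}\,\|q(s)\|\qquad\text{for all }s,t\ge0 .
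\end{equation}

The same oscillator arises for the full-rank scalar matrix $T=\beta>0$ when $f=0$ and $g$ is the indicator function of the origin. Starting from $q(0)=(0,1)$, it has $r(0)=\beta$ and length at least $\mu/\beta-1$. For $L_f\le\mu$ and small $\beta$, this is of order $\tau r(0)$, so the second term in~\eqref{eq.length} cannot be dropped. When the rows of $T$ are dependent, $\beta$ can be made arbitrarily small by changing $g$ alone.

Each linear example converges exponentially. The slow trajectories in~\cite{davyin16} are built from lines at small angles in infinitely many orthogonal planes. Since our dimension is fixed by $T$, we instead place such lines at different scales within a single plane.

\begin{theorem}
\label{thm.nec}
Let $T\ne0$ have linearly dependent rows and let $\mu>0$. Then
\begin{equation}
\label{eq.Rdef}
\frac1\mre\le\liminf_{t\to\infty}\sqrt{t/\mu}\;\mathcal R(t)\le\limsup_{t\to\infty}\sqrt{t/\mu}\;\mathcal R(t)\le\sqrt2 .
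\end{equation}
Furthermore, let $\varepsilon(t)$ be any positive function that tends to zero as $t\to\infty$. Then there are a function $g$, which satisfies Assumptions~\ref{as.fg} and~\ref{as.kkt} with $f=0$, and a solution of~\eqref{eq.pd} such that
\begin{equation}
\label{eq.slow}
\limsup_{t\to\infty}\frac{\sqrt t\,r(t)}{\varepsilon(t)}=\infty .
\end{equation}
For $\varepsilon(t)=1/\sqrt t$, this solution has infinite length.
\end{theorem}
\begin{proof}
The upper bound in~\eqref{eq.Rdef} follows from~\eqref{eq.base}. The lower bound follows from~\eqref{eq.osc} with $s=0$, $\|q(0)\|=1$, $\eta_2(0)=0$, and $\beta=\sqrt{\mu/t}$. The last claim is a consequence of~\eqref{eq.slow} and $\int_0^tr\ge t\,r(t)$. We prove~\eqref{eq.slow} in the setting~\eqref{eq.red} by a Baire category argument.

\emph{Step 1: The space of problems.} Let $\mathcal G$ be the set of lower semi-continuous convex functions $g\colon\R^2\to[0,\infty]$ with $g(0)=0$. For each of them, the origin is a KKT point and $\|w(t)\|$ is nonincreasing. We identify $g$ with $\prox_{\mu g}$ and use the topology of uniform convergence on bounded sets. By a theorem of Moreau~\cite{mor65}, a map is the proximal operator of a proper, lower semi-continuous, convex function if and only if it is nonexpansive and is the gradient of a convex function. These properties pass to the limit, as does the property of fixing the origin. Hence $\mathcal G$ is closed in $C(\R^2,\R^2)$ and $\mathcal G\times\R^3$ is completely metrizable.

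The vector fields~\eqref{eq.pd} with $g\in\mathcal G$ have a common Lipschitz constant. By Gr\"onwall's inequality, $w(t)$ and $r(t)$ depend continuously on $(g,w(0))$ for each $t$. The sets
\[
\mathcal O_k:=\big\{(g,w(0)):\sqrt t\,r(t)>k\,\varepsilon(t)\text{ for some }t\ge k\big\},\qquad k=1,2,\ldots
\]
are therefore open, and every point of their intersection satisfies~\eqref{eq.slow}. It remains to show that each $\mathcal O_k$ is dense.

\emph{Step 2: Inserting an oscillator at a small scale.} Fix $(g,w(0))$ and $\delta>0$, and define
\[
\bar g(z):=\min_{\|\zeta\|\le\delta}g(z+\zeta),\qquad g_\beta(z):=\bar g(z)+\delta\,|\nu_\beta^Tz| .
\]
Both functions belong to $\mathcal G$, and $\bar g(z)=0$ for $\|z\|\le\delta$. If $h$ is convex and $\delta$-Lipschitz continuous, then $z=\prox_{\mu(g+h)}(v)$ satisfies $z=\prox_{\mu g}(v-\mu\zeta)$ for some $\zeta\in\partial h(z)$. Thus, adding $h$ to any proper, lower semi-continuous, convex function moves its proximal operator with parameter $\mu$ by at most $\mu\delta$. We apply this fact to $g_\beta$ and, with parameter $1/\mu$, to the conjugate $\bar g^*=g^*+\delta\|\cdot\|$. In view of the identity $\prox_{\mu g}(v)=v-\mu\,\prox_{g^*/\mu}(v/\mu)$, we get
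\begin{equation}
\label{eq.close}
\|\prox_{\mu g_\beta}(v)-\prox_{\mu g}(v)\|\le(1+\mu)\,\delta\qquad\text{for all $v$ and $\beta$}.
\end{equation}
In addition, $g_\beta\to g_0$ in $\mathcal G$ as $\beta\to0$. Indeed, $z_\beta:=\prox_{\mu g_\beta}(v)$ has norm at most $\|v\|$, and strong convexity of the two proximal subproblems gives $\|z_\beta-z_0\|^2\le2\mu\delta\|\nu_\beta-\nu_0\|\,\|v\|$.

If $\|v\|\le\min(1,\mu)\,\delta$, the point $z=v-(\nu_\beta^Tv)\nu_\beta$ minimizes $\bar g$, and $(v-z)/\mu$ is a subgradient of $\delta|\nu_\beta^T\cdot|$ at $z$. Hence $z=\prox_{\mu g_\beta}(v)$. It follows that the dynamics associated with $g_\beta$ coincide with~\eqref{eq.lin} on a ball $\|w\|\le\rho_0$, where $\rho_0>0$ does not depend on $\beta$.

\emph{Step 3: Exciting the oscillator.} For $\beta=0$, the coordinates $x$ and $\eta_1$ are constant in this ball. A solution that converges to the origin must therefore lie on the $\eta_2$-axis at some integer time. Flow maps are homeomorphisms of $\R^3$, so the initial conditions of such solutions are contained in a countable union of nowhere dense sets. After moving $w(0)$ by at most $\delta$, we may thus assume that the solution for $\beta=0$ does not converge to the origin. Its norm is nonincreasing, so it stays above $2\rho$ for some $\rho\in(0,\rho_0)$.

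For $\beta>0$, the origin is an isolated equilibrium by~\eqref{eq.lin}, and it is the only one because the KKT points form a convex set. By Lemma~\ref{lem.base}, the solution that starts at $w(0)$ reaches the sphere $\|w\|=\rho$ at some time $s_\beta$ and obeys~\eqref{eq.lin} from then on. Since $g_\beta\to g_0$, continuous dependence gives $s_\beta\to\infty$ as $\beta\to0$. Estimate~\eqref{eq.base} does not depend on $g$, and it implies $\mu|\eta_2(s_\beta)|\le r(s_\beta)\to0$. Hence $\|q(s_\beta)\|\ge\rho/2$ for all small $\beta$. For $t=\mu/\beta^2$, monotonicity of $r$ and~\eqref{eq.osc} now yield
\[
\sqrt t\,r(t)\ge\sqrt t\,r(s_\beta+t)\ge\frac{\sqrt\mu\,(1-\beta/\mu)\,\rho}{2\mre}.
\]
As $\beta\to0$, the right-hand side has a positive limit, while $t\to\infty$ and $\varepsilon(t)\to0$. Thus $(g_\beta,w(0))\in\mathcal O_k$ for small $\beta>0$. Since $\delta$ is arbitrary,~\eqref{eq.close} shows that $\mathcal O_k$ is dense.
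\end{proof}

Combining Theorems~\ref{thm.rate} and~\ref{thm.length} with Theorem~\ref{thm.nec}, for $\varepsilon(t)=1/\sqrt t$ and $\varepsilon(t)=1/\log(2+t)$, we arrive at the dichotomy announced in the title.

\begin{corollary}
\label{cor.dich}
Let $T\neq0$ and $\mu>0$. Each of the following statements holds for all $f$ and $g$ satisfying Assumptions~\ref{as.fg} and~\ref{as.kkt} if and only if $T$ has full row rank:
\begin{enumerate}
\item every trajectory of~\eqref{eq.pd} has finite length;
\item every trajectory satisfies $r(t)=o(1/t)$;
\item every trajectory satisfies $r(t)=O(t^{-c})$ for some $c>1/2$.
\end{enumerate}
\end{corollary}

The case $T=0$ has to be excluded, because~\eqref{eq.pd} then splits into two gradient flows of convex functions. We also note that necessity refers to the class of all convex regularizers. For particular classes, such as the polyhedral functions treated in~\cite{oza24}, fast convergence is possible without a rank condition.

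\section{Concluding remarks}
\label{sec.con}

We have identified the role of the rank condition in the primal-dual gradient flow dynamics based on the proximal augmented Lagrangian. In the absence of strong convexity, a quadratic form of the type used in~\cite{dinjov19} turns the proximal augmented Lagrangian into a Lyapunov function once it is evaluated on the velocity. As a result, the dynamics have trajectories of finite length and the same asymptotic worst-case rates as the subgradient flow, even though they only use $\nabla f$, $\prox_{\mu g}$, and products with $T$ and $T^T$. Both conclusions fail for every nonzero matrix with dependent rows. Our proofs rely on monotonicity of the residual, which we have only established in continuous time, and we leave open whether the same dichotomy holds for the forward Euler discretization.

\appendices

\section{Proof of Lemma~\ref{lem.base}}
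\label{app.base}

Let $R:=\|w(0)-w^\star\|$ and $z^\star:=Tx^\star$. The KKT conditions and the identity $T(x-x^\star)=z-z^\star+\dot y$ give
\[
\frac12\ddt\|w-w^\star\|^2=-\ip{\nabla f(x)-\nabla f(x^\star)}{x-x^\star}-\ip{p-y^\star}{z-z^\star}-\ip{p-y}{\dot y}\le-\frac1\mu\|\dot y\|^2 .
\]
Hence $\|w-w^\star\|$ is nonincreasing and $\int_0^\infty\|\dot y\|^2\le\mu R^2/2$. Choose $t_k\to\infty$ with $\dot y(t_k)\to0$. The saddle point property and concavity in $y$ imply
\[
J^\star\le\Lmu(x;y^\star)\le\Lmu(x;y)+R\,\|\dot y\| .
\]
The right-hand side of~\eqref{eq.Ldot} equals $2\|\dot y\|^2-r^2$. We integrate it over $[s,t_k]$, let $k\to\infty$, and use monotonicity of $r$ to obtain
\[
\Lmu(x(s);y(s))-J^\star\ge(t-s)\,r(t)^2-\mu R^2\qquad\text{for }0\le s\le t .
\]
By~\eqref{eq.cvx} with $\xi=x^\star$, the integral of the left-hand side over $s\in[0,t]$ is at most $R^2/2$. Thus $t^2r(t)^2/2\le R^2/2+\mu R^2t$, which is~\eqref{eq.base}.

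The trajectory is bounded and $r(t)\to0$, so it has a cluster point $w_\infty$ that is a KKT point. The distance to $w_\infty$ is nonincreasing, and therefore $w(t)\to w_\infty$. Applying~\eqref{eq.base} on $[t/2,t]$ with $w^\star=w_\infty$ gives $r(t)=o(1/\sqrt t)$.

\section{Proof of Proposition~\ref{prop.sharp}}
\label{app.sharp}

Let $\|w(0)-w^\star\|\le1$ and fix $\theta\in(0,1/2]$. Set $s:=\sqrt t$ and $S:=\sqrt{1-\theta}\,(t-s-d)$, and take $t$ large enough that $S\ge d$. With $\Delta:=\|x(t)-x^\star\|$ and $G:=V_\theta(t)-J^\star\ge0$, inequalities~\eqref{eq.key} and~\eqref{eq.base} give
\begin{equation}
\label{eq.B}
\Delta^2+2(t-s)\,G+S^2r(t)^2\le B(t):=1+d^2\Big(\frac{2\mu}s+\frac1{s^2}\Big).
\end{equation}
The function $B$ does not depend on $f$, $g$, or $w(0)$, and it tends to one. Hence $\limsup t\,\mathcal R(t)\le(1-\theta)^{-1/2}$. Next,~\eqref{eq.cvx}, \eqref{eq.sand}, and $\tau/\theta\le d$ imply $G\le r(t)\Delta+d\,r(t)^2$, so that
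\[
2(S-d)\,G\le\Delta^2+\big((S-d)^2+2(S-d)\,d\big)r(t)^2\le\Delta^2+S^2r(t)^2 .
\]
Substitution into~\eqref{eq.B} yields $2(t-s+S-d)\,G\le B(t)$. Since $J(\hat x(t))-J^\star\le G$, we obtain $\limsup t\,\mathcal E(t)\le1/(2+2\sqrt{1-\theta})$. Letting $\theta\to0$ proves both upper bounds.

For the lower bounds we use the Huber function, the standard worst case for gradient descent~\cite{droteb14}. Let $g=0$ and $y(0)=0$. Then $y\equiv0$, $\hat x=x$, and $\dot x=-\nabla f(x)$. For $c>0$, take
\[
f(x)=\begin{cases}L_f\,x_1^2/2,&|x_1|\le c/L_f\\ c\,|x_1|-c^2/(2L_f),&\text{otherwise}\end{cases}
\]
and $x(0)=(1,0,\ldots,0)$. The origin is a KKT point, and $x_1(t)=1-ct$ whenever $c\,(t+1/L_f)\le1$. The choices $c=1/(t+1/L_f)$ and $c=1/(2t+1/L_f)$ give, respectively,
\[
\mathcal R(t)\ge\frac1{t+1/L_f},\qquad\mathcal E(t)\ge\frac1{4t+2/L_f}.
\]

\section{Proof of Proposition~\ref{prop.track}}
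\label{app.track}

Let $G:=V(s)-J^\star$. By Lemma~\ref{lem.V},
\[
\int_s^\infty r^2\le2G,\qquad\int_s^\infty\|\dot\xi\|^2\le J(\hat x(s))-J^\star\le G,\qquad
\|u(s)\|^2\le\frac{2G}{\alpha\sigma^2}\le\frac{2G}{\mu}\le2\tau G .
\]
The inclusion $-\dot\xi\in\partial J(\xi)$ gives $-\ip{\dot\xi}{\hat x-\xi}\le J(\hat x)-J(\xi)$. We add this inequality to~\eqref{eq.cvx} and use $x=\hat x+u$, \eqref{eq.sand}, and~\eqref{eq.u}:
\[
\frac12\ddt\|x-\xi\|^2\le J(\hat x)-\Lmu(x;y)-\ip{\dot\xi}{u}\le2\tau r^2+\frac\tau2\,r\,\|\dot\xi\| .
\]
Since $x(s)-\xi(s)=u(s)$, integration and the Cauchy-Schwarz inequality give $\|x(t)-\xi(t)\|^2\le(2+8+\sqrt2)\,\tau G\le12\,\tau G$ for all $t\ge s$. The second bound follows from~\eqref{eq.rate}.

\end{document}
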